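# The Cost of Not Aggregating Is (1+o(1)) ln k for Stepwise Unbiased Summaries on Streams and Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In unaggregated data, the weight of a key is spread over many data points. We study summaries of $k$ keys that are computed by conditionally unbiased steps along a stream or a tree, with the data and the tree fixed in advance. Cohen, Duffield, Kaplan, Lund and Thorup showed that such a summary cannot always match the variance of the best summary of the aggregated data. They conjectured that their scheme SA[VarOpt] loses only a constant factor.

We prove that the optimal loss is $(1+o(1))\ln k$, both for streams and for arbitrary trees. The upper bound is attained by a new composable scheme. It has fixed size and non-positive covariances, and stores a constant number of auxiliary values per key, but it does not preserve total weight. We also show that SA[VarOpt] loses a factor $\Omega(\sqrt k)$ on some streams.

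## 1. INTRODUCTION

Consider a collection of data points, each consisting of a key and a positive weight. Keys may repeat, and $w_i$ denotes the total weight of key $i$. Packets grouped into flows are the standard example. A *weight summary* is a random nonnegative vector $A$ with at most $k$ nonzero coordinates and $\mathsf E[A_i]=w_i$. It estimates the weight of any set of keys without bias. Its quality is measured by $\Sigma V[A]=\sum_i\mathrm{Var}[A_i]$.

If the $w_i$ are known, VarOpt sampling [4, 6] attains the minimum of $\Sigma V$, which we denote by $\mathrm{OPT}$. We ask how much is lost when there is no room to compute the $w_i$ first.

### 1.1 Streams and Information Flow Trees

We use the information flow trees (IFTs) of Cohen, Duffield, Kaplan, Lund and Thorup [5]. The leaves hold the data points. Every other node replaces the outputs of its children by at most $k$ keys with nonnegative adjusted weights. A stream is the tree that adds one point at a time. The tree and the data do not depend on the random choices of the algorithm.

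As in the summarization algebra of [5], a *scheme* must be *stepwise unbiased*: given everything computed earlier, the expected output of a node is the sum of its inputs. We allow a scheme to keep side information. Its *competitive ratio* is the least $\rho$ such that $\Sigma V\le\rho\cdot\mathrm{OPT}$ at the root on every input. Let $\rho_k^{\rm stream}$ and $\rho_k^{\rm tree}$ be the infimum of this ratio over schemes, for streams and for all IFTs respectively.

Theorem 7.2 of [5] shows, by an example with $k=2$, that ratio 1 is unattainable. That paper conjectures a constant ratio for SA[VarOpt], the scheme that applies VarOpt at every node. The worst ratio it reports is about 1.6.

### 1.2 Contribution

We determine the optimal ratio, including its leading constant.

**THEOREM 1.1.** *There is an absolute constant $c>0$ such that, for stepwise unbiased schemes on inputs fixed in advance, as $k\to\infty$,*
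$$\ln k-\ln\ln k-O(1)\ \le\ \rho_k^{\rm stream}\ \le\ \rho_k^{\rm tree}\ \le\ \ln k+O\big((\ln k)^{1-c}\big).$$

- *Lower bound.* It holds with unlimited side information. It also gives a ratio of at least $5/4$ for every $k\ge2$ (Theorem 4.1).
- *Composability.* A single merge operation attains the upper bound on every tree, whatever its shape or depth (Theorem 5.1). It keeps the same number $k$ of keys as the offline summary, with $O(1)$ auxiliary values per key.
- *The conjecture.* SA[VarOpt] has ratio $\Omega(\sqrt k)$ on streams (Theorem 4.2), so it is polynomially far from the best scheme.

Section 2 reviews related work and Section 3 collects basic facts. Section 4 proves the lower bounds. Section 5 describes the scheme and Section 6 analyzes it.

## 2. RELATED WORK

### 2.1 Summarizing Aggregated Data

VarOpt [4, 6] minimizes $\Sigma V$, and it can be composed without loss when keys do not repeat. Barnes et al. [3] study optimal unbiased sparsification of a known vector under more general losses.

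### 2.2 Summarizing Unaggregated Data

Sample-and-hold [10, 12] admits keys at random and then counts them exactly. Estimators for it are developed in [7], and [5] notes that its adaptive version loses at least a logarithmic factor. Later methods include Priority-Based Aggregation [9] and Unbiased Space Saving [14]. These works do not determine the optimal competitive ratio.

### 2.3 Techniques We Build On

Our lower bound adapts the harmonic-sum argument for paging with $k+1$ pages [11]. The exponentially growing deletion probabilities follow the weighted paging algorithm of Bansal, Buchbinder and Naor [2]. Our credits are a squared-weight version of Misra–Gries counters [13], whose decrements add under merging [1]. Random admission comes from sample-and-hold. Analyzing one key by conditioning on the ranks of the others is familiar from priority sampling [8].

## 3. WEIGHT SUMMARIES

Assume there are more than $k$ keys, and let $\tau$ solve $\sum_i\min\{1,w_i/\tau\}=k$. The minimum variance is [5, 6]
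$$\mathrm{OPT}=\sum_i w_i(\tau-w_i)_+ .$$
Call a key *light* if $w_i<\tau$, and let $\Lambda$ be the set of light keys. If $k-d$ keys are not light, then $d\ge1$ and $w(\Lambda)=d\tau$. Let $R\subseteq\Lambda$ be the keys outside the $k$ heaviest, and put $D=w(R)$.

**LEMMA 3.1.** *We have $\mathrm{OPT}\ge\sum_{i\in R}w_i^2$ and $\mathrm{OPT}\ge D\tau$.*

PROOF. Every vector with at most $k$ nonzero coordinates is at squared distance at least $\sum_Rw_i^2$ from $w$. For the second bound, let $\mu$ be the $k$th largest weight. Since $\sum_{\Lambda\setminus R}(\tau-w_i)=D$, the keys of $\Lambda\setminus R$ contribute at least $\mu D$ to OPT. The keys of $R$ contribute at least $(\tau-\mu)D$. □

During a computation, let $X_i$ be the total weight of key $i$ in all current summaries and unprocessed points. For any scheme, $X_i$ is a martingale. Its variance therefore never decreases, and $\Sigma V$ is the sum of the expected conditional variances of the steps.

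We also use a consequence of Cauchy–Schwarz: a variable with mean $w$ that vanishes with probability $q$ has variance at least $w^2q/(1-q)$.

## 4. THE COST OF NOT AGGREGATING

Let $H_n$ be the $n$th harmonic number.

**THEOREM 4.1.** *For $2\le m\le k$,*
$$\rho_k^{\rm stream}\ge1+\frac{m-1}{m}\,(H_k-H_{m-1}).$$

PROOF. Present $k+1$ distinct keys of weight 1. Then repeatedly choose a uniformly random key that has not yet been *inflated*, and inflate it with a point of weight $M\ge2$. Stop when $m$ uninflated keys remain. Every such stream has $\tau=\mathrm{OPT}=m/(m-1)\le2$.

Take a scheme with finite ratio $\rho$, and choose $M$ so that $\zeta=2\rho/M^2<1$. On any of these streams, at any time, the absence probabilities of the inflated keys sum to at most $\Sigma V/M^2\le\zeta$. Some key is always absent. Hence, when $r$ keys are uninflated, their absence probabilities sum to at least $1-\zeta$. By convexity of $q/(1-q)$, their average variance is at least $(1-\zeta)/(r-1+\zeta)$.

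The next key to be inflated is uniform among these $r$, and its variance never decreases afterwards. Averaging over the streams gives
$$\rho\,\frac m{m-1}\ \ge\ \sum_{r=m+1}^{k+1}\frac{1-\zeta}{r-1+\zeta}+\frac{m(1-\zeta)}{m-1+\zeta}.$$
Let $M\to\infty$. □

Taking $m=2$ gives $(H_k+1)/2\ge5/4$. Taking $m=\lceil\ln k\rceil+1$ gives the lower bound in Theorem 1.1.

**THEOREM 4.2.** *On streams, SA[VarOpt] has competitive ratio at least $\lfloor\sqrt k/4\rfloor/8$.*

PROOF. When SA[VarOpt] holds $k+1$ weights $a_i$, it finds the threshold $\theta$ with $\sum_i(1-a_i/\theta)_+=1$. It deletes one key according to these probabilities, and raises the remaining weights below $\theta$ to $\theta$.

We may assume $k\ge16$. Present the points $(i,1+i/k)$ for $i=0,\dots,k$, followed by $(i,4)$ for $i=0,\dots,k-2$. Only the last two keys are light, so $\mathrm{OPT}=2w_{k-1}w_k<8$.

Put $\theta_n=1+4n/\sqrt k$. We show by induction that, for $1\le n\le\sqrt k/4$, an $n$th deletion occurs and has threshold at most $\theta_n$.

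The first deletion occurs when key $k$ arrives. For $n>1$, the previously deleted key $i$ had weight below $\theta_{n-1}\le2-4/\sqrt k$. So $i\le k-2$, and its second point is still to come. That point causes the $n$th deletion.

At that moment, every key with initial weight at least $\theta_{n-1}$ still has its initial weight. The lightest $r=\lceil\sqrt k\rceil+1$ of these keys weigh at most $\theta_{n-1}+r/k\le2$ each. Therefore
$$\theta\le\frac r{r-1}\Big(\theta_{n-1}+\frac rk\Big)\le\theta_{n-1}+\frac rk+\frac2{r-1}\le\theta_n .$$
Each deletion turns a weight of at least 1 into 0, and so adds at least 1 to $\Sigma V$. □

## 5. A COMPOSABLE SCHEME

SA[VarOpt] concentrates its deletions on a few keys, which the input can then inflate. Our scheme spreads deletions over all keys whose weight is comparable to a slowly rising level.

Fix a sufficiently small $\delta>0$. Constants in $O(\cdot)$ are absolute, and "poly" denotes a factor $\delta^{-O(1)}$.

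**THEOREM 5.1.** *On every fixed IFT, the scheme below terminates almost surely, is stepwise unbiased and has non-positive covariances. It is exact if there are at most $k$ keys. Otherwise it outputs exactly $k$ keys, and*
$$\Sigma V\le\big((1+O(\delta))\ln k+\mathrm{poly}\big)\Big(\sum_{i\in R}w_i^2+O(\delta)\,\mathrm{OPT}\Big).$$

By Lemma 3.1, choosing $\delta=(\ln k)^{-c}$ for a small $c$ gives the upper bound in Theorem 1.1.

We assume exact real arithmetic. The parameters are
$$\beta=\delta^3,\quad\varepsilon=\delta^{24},\quad\eta=\delta^{27},\quad K=\delta^{-44},\quad L=(1+3\delta)\ln k+\delta^{-27},$$
and we use the nonincreasing function
$$\varphi(x)=\min\{1,\ \exp(-L+(1+2\varepsilon)L/x)\}.$$

### 5.1 Entries and Merging

A summary has a *scale* $s\ge0$ and a *level* $t=\sqrt s$. Write
$$\Delta=\varepsilon s,\qquad u=\delta(1+\varepsilon)t,\qquad T=Kt.$$
Each *entry* consists of a key, an adjusted weight $a$ and a *credit* $g\ge0$. A data point of weight $w$ is a summary of scale 0 with $a=w$ and $g=w^2$. There are three operations on entries.

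- *Combining* two entries with the same key gives $a=a_1+a_2$ and $g=g_1+g_2+2(1+\delta)a_1a_2$.
- *Rounding to $v$* does nothing if $a\ge v$. Otherwise it raises the weight to $v$ with probability $a/v$, and deletes the entry with the remaining probability.
- *Screening* rounds to $u$. A survivor's credit becomes $\min\{g,\ a^2/\delta^2-s\}$.

A summary of positive scale is always in a *stage* (Section 5.2), during which its scale is constant. A node merges its inputs two at a time, so we may take the tree to be binary. Summaries $A$ and $B$ with $t_A\ge t_B$ are merged in one of three ways.

1. *Exact merge* ($t_A=0$). Take the union, combining shared keys. If there are more than $k$ keys, set $s=\frac\delta2\min a^2$ and open a *first stage*.
2. *Small merge* ($t_B<\beta t_A$). The stage of $B$, if any, ends. The stage of $A$ continues and receives the entries of $B$ as a *batch*. Entries whose key is in $A$ are combined. The others are screened independently, and the survivors are *admitted*.
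3. *Balanced merge* ($t_B\ge\beta t_A>0$). Both stages end. Set $s=s_A+s_B$ and combine shared keys. Pair the unshared keys of $A$ with those of $B$. Screen each pair $(a,a')$ using its own uniform $U\in[0,1]$: the first entry survives if $U\le a/u$, and the second if $1-U\le a'/u$. Then open a stage.

### 5.2 Stages

**Opening.** An entry *pays* if $g\ge\Delta$. Every credit is then replaced by $(g-\Delta)_+$.

If the stage follows a completed stage, its *tokens* are the entries that were boosted in that stage and do not pay. (Boosting and completion are defined below.) If there are at least two tokens, perform an *exchange*: pick a uniformly random ordered pair of them and move weight $\eta T$ from the first to the second, using the $T$ of the completed stage.

Now record $c_i=s+g_i$ and $x_i=c_i/s$ for every key. The *pool* consists of the keys with $x_i\le1/\delta$. A pool key is *low* if $x_i<1+2\varepsilon$. A pool key *expires* once its total weight in the batches of this stage exceeds $\delta^2t$. It is *active* until it expires or is deleted.

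A *clock* $y$ starts at $+\infty$. Each pool key has an independent *ring value* $Y_i$, with
$$\Pr[Y_i>y]=F_i(y):=\eta\,\varphi(x_i)\,e^{-y/c_i}\qquad(y\ge0).$$
With the remaining probability, the key never rings. Ring values are not stored. Whenever the clock is restarted, they are redrawn conditioned on not having rung, which gives the same process.

**Reducing.** After every merge, while there are more than $k$ keys, apply the first rule that is possible.

- **(a)** If $y>0$, lower the clock until it reaches 0 or the ring value of an active key. In the latter case, delete that key. As the clock moves from $y$ to $y'$, multiply each active weight by $(1-F_i(y))/(1-F_i(y'))$.
- **(b)** *Boost* an active low key not yet boosted in this stage, that is, round it to $T$.
- **(c)** Declare the stage *complete*, replace $s$ by $s/(1-\varepsilon)$, and open a new stage.

A merge holds at most $2k$ keys at any time.

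## 6. ANALYSIS

A key is *seen* in a stage if it is present at the opening or is admitted later. If a balanced merge opens the stage, all keys of both inputs count as seen. Write $k+h$ for the number of keys seen, and define
$$Q=\sum_{\text{stages}}\Delta\,h .$$
We show that $\Sigma V$ is at most about $L\,\mathsf EQ$ (Lemma 6.4), and then bound $\mathsf EQ$ (Lemma 6.5).

### 6.1 Basic Properties

**Random steps.** Given the past, each random step multiplies entries with distinct keys by nonnegative factors of mean 1. Any product of these factors has mean at most 1, and no credit increases.

This is immediate for rounding, paired screening and exchanges. For the clock, the processes $\mathbf 1[i\text{ has not rung}]/(1-F_i(y))$ are independent bounded martingales as $y$ decreases, and we stop them at a common stopping time. Consequently each $X_i$ is a martingale, and products of the $X_i$ over distinct keys are supermartingales.

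**Successors.** The *successor* of a stage, if there is one, is the stage opened by its completion or by the balanced merge that ends it. On passing to the successor, the level grows by a factor at least $1+\varepsilon/2$, and the scale by a factor at most $2\beta^{-2}$.

Completed stages have $h\ge1$. At scale 0 we have $a^2\le g\le(1+\delta)a^2$. So in a first stage every key pays, the pool is empty, and the stage completes at once. Every scale is a sum of first-stage scales and completion increments. Hence the output of a node $v$ satisfies
$$s_v\le2Q_v/\varepsilon,\tag{1}$$
where $Q_v$ is the contribution to $Q$ of the stages completed in its subtree.

**Capping.** In the run *capped at $z$*, a summary is frozen when it is about to open a stage of level at least $z$, before any screening or exchange. Anything merged with a frozen summary is simply added to it, and the result is frozen. The stages of this run are exactly the original stages of level below $z$. Its weights and its number of steps are bounded.

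Until the end of Section 6.3 we work with an arbitrary cap. All expectations are then finite, and our bounds do not depend on the cap.

Call a seen key *fresh* if its stage was opened by a balanced merge, or if it was admitted in this stage or in the completed stage just before it.

**LEMMA 6.1.** *In every stage:*

1. *the summary has at least $k$ keys;*
2. *every entry satisfies $a^2\ge\delta^2(s+g)$, and in particular $a\ge\delta t$;*
3. *every seen key pays, is a token, or is fresh.*

PROOF. We use induction on the computation.

For (1), only a balanced merge needs checking. Both inputs have exactly $k$ keys, so the pairing exists. The weights in a pair sum to at least $\delta(t_A+t_B)\ge\delta\sqrt{(1+\beta)s}\ge u$, so at least one member survives.

For (3), consider a key that is present throughout a completed stage with parameters $s,t,\Delta$. If it was not low, its credit is at least $2\Delta$. If it expired, it gained credit at least $2\cdot\delta t\cdot\delta^2t\ge2\Delta$. In both cases it pays at the next opening. Otherwise it was boosted.

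Property (2) holds at a first opening. Combining preserves it, also when the two scales are added, and screening enforces it. The clock and boosts only increase surviving weights. After a completion, a paying key keeps its value of $s+g$. Any other key has $g=0$ and, by (3), weight at least $u$ or $(1-\eta)T$ in terms of the completed stage. Both values are at least $\delta$ times the new level. □

Let $G$ be the sum of $c_i$ over all deletions by the clock.

**LEMMA 6.2.** *The squared weights deleted by the clock sum to at most $(1+O(\delta))G+\mathrm{poly}\cdot\sum_{\text{boosts}}s$.*

PROOF. Split each weight as $a=b+r$ with $b,r\ge0$. Data points, and entries raised to $u$ by screening, have $r=0$. A boost sets $b=0$. An exchange acts on $r$, and the clock multiplies both parts. When entries combine, keep the larger $r$ and add the smaller one to $b_1+b_2$. Expanding the square gives
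$$b^2\le b_1^2+b_2^2+2a_1a_2 .$$

Call $b^2-g-(1+\delta)s$ the *excess*. We claim that it is at most 0 after every opening, and at most $\delta\varepsilon s$ at all times. This holds at scale 0 and at a first opening. The other cases are as follows.

- Active keys have $b=O(t/\sqrt\delta)$, and the clock's total factor in a stage is at most $1/(1-\eta)$. So the clock adds $O(\eta s/\delta)\le\delta\varepsilon s$ per stage.
- Combining in a small merge adds at most $2s_B-2\delta a_1a_2\le2s_B-2\delta^3t_At_B\le0$.
- After a balanced merge and its opening, a shared key has excess at most $\delta\varepsilon s+\varepsilon s-2\delta a_1a_2$. This is negative, because $2a_1a_2\ge2\delta^2t_At_B\ge\delta^5s$.
- A screened entry has excess at most 0, even after a decrement. If it was raised, then $b=u\le t$. If its credit was cut, then $s+g\ge a^2/\delta^2-\varepsilon s\ge a^2$. Otherwise it suffices that its scale grew by a factor at least $1+\beta^2$.
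- At a completion, $s+g$ does not decrease, and $\delta s$ grows by at least $\delta\varepsilon s$.

Next, $r\le2Kt$ after every opening. Indeed, a low key opens with $b+\delta^2t\le2t$, so by induction $r\le(2K+2)t/(1-\eta)$ throughout the stage. The next exchange adds at most $\eta Kt$, while the level grows by a factor at least $1+\varepsilon/2$.

If a pool key opens with $r\le\delta t$, its weight while active is at most
$$\frac{\sqrt{(1+\delta)c_i}+\delta t+\delta^2t}{1-\eta}=(1+O(\delta))\sqrt{c_i}.$$
Otherwise its squared weight while active is at most $\mathrm{poly}\cdot s$, which we charge to the boost that last set its part $r$.

That part belongs to at most one entry at a time. From one stage to the next it grows by a factor $1+O(\eta)$, while the level grows by a factor at least $1+\varepsilon/2$. It therefore exceeds $\delta t$ at only $O(\varepsilon^{-1}\ln(K/\delta))$ openings. All of these have level $O(K/\delta)$ times the level of the boost. □

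### 6.2 Bounding the Variance by $Q$

For a stage, put
$$V=\sum_{i\in\text{pool}}\varphi\big(x_i/(1-\varepsilon)\big).$$
Let $W$ be the sum of $\varphi(x_i)$ over the keys active when the clock reaches 0, with $W=0$ if it never does. Low keys have $\varphi(x_i)=1$, so the stage has at most $W$ boosts.

**LEMMA 6.3.** *Conditioned on the opening of a stage, $\mathsf EW\le2\,\mathsf Eh/\eta$, and the expected contribution of the stage to $G$ is at most*
$$(1+O(\delta))\,L\Delta\,\mathsf Eh+e^{-1/\delta}sV.$$

PROOF. Condition also on the outputs of the sibling subtrees along the path to the root. These are independent of the stage's random choices. They determine the batches that the stage would receive if it never completed: the sibling outputs before the first one that is frozen or has level at least $\beta t$. They also determine when each pool key expires. Order the pool by expiry time, breaking ties arbitrarily.

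Give every batch entry an independent coin that *passes* with probability $\min\{1,a/u\}$, to be used if its key is absent. The number $k+h(n)$ of keys seen after $n$ batches depends only on the coins of keys not seen at the opening.

Call a pool key *sealed* if none of its coins passes before the batch in which it expires. This has probability at least $1-\delta^2t/u\ge1-\delta$. A sealed key that is deleted stays absent at least until it expires.

Fix $y\ge0$. Let $E_i(y)$ be the following event: in the run modified so that $i$ never rings, the clock reaches $y$ while $i$ is active. This event is independent of $Y_i$ and of the coins of $i$. Let $J$ be the set of sealed keys with ring value above $y$.

*Claim: at most $h$ keys $i\in J$ satisfy $E_i(y)$.*

Take such an $i$. Suppose that, in either run, the clock reaches a value at most $y$ after $n$ batches, with $i$ unexpired. Then all members of $J$ after $i$ in the order have rung and are absent. At least $k+1$ keys are present at that moment, so there are at most $h(n)-1$ such members.

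If the actual clock reaches 0 with $i$ unexpired, apply this observation at that moment. Otherwise the actual stage lasts until $i$ expires or the batches run out, and we apply it to the modified run. In both cases $h(n)\le h$. So $i$ is among the last $h$ members of $J$, which proves the claim.

Taking expectations and using independence,
$$\sum_iF_i(y)\Pr[E_i(y)]\le\frac{\mathsf Eh}{1-\delta}.\tag{2}$$
A key active when the clock reaches 0 satisfies $E_i(0)$. Thus (2) at $y=0$ bounds $\mathsf EW$.

The clock deletes $i$ exactly when $i$ has a ring value and $E_i(Y_i)$ holds. The density of $Y_i$ is $F_i(y)/c_i$. For any $y_0\ge0$, the expected contribution to $G$ is therefore
$$\int_0^\infty\sum_iF_i(y)\Pr[E_i(y)]\,dy\ \le\ \frac{y_0\,\mathsf Eh}{1-\delta}+\sum_ic_iF_i(y_0).$$

Let $y_1=(1+2\varepsilon)L\Delta$. Then $F_i(y_1)\le\eta\varphi(x_i/(1-\varepsilon))$. Equality holds if $x_i\ge1+2\varepsilon$, and otherwise $\eta e^{-\varepsilon L}$ lies between the two sides. Take $y_0=(1+\delta)y_1$. Since $c_i\le s/\delta$, the last sum is at most $(\eta/\delta)e^{-\delta^2\varepsilon L}sV\le e^{-1/\delta}sV$. □

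**LEMMA 6.4.** $\Sigma V\le\big((1+O(\delta))L+\mathrm{poly}\big)\,\mathsf EQ$.

PROOF. Sums below range over stages. Let $N$ be the number of admissions in a stage. The size starts at $k$ or more and never exceeds $k+h$. So $N$ is at most $h$ plus the number of deletions. By Lemma 6.3 and $c_i\ge s$,
$$\mathsf E\sum s(W+h)\le\mathrm{poly}\cdot\mathsf EQ,\qquad\mathsf E\sum sN\le\mathsf EG+\mathrm{poly}\cdot\mathsf EQ.\tag{3}$$

We next control $V$. We have $\varphi(1/\delta)\le1/k$. Also, for $1\le x\le1/\delta$,
$$\varphi(x+\delta^5/2)\le e^{-\delta^8L}\varphi(x+2\varepsilon/\delta)\le e^{-1/\delta}\varphi\big(x/(1-\varepsilon)\big).\tag{4}$$

Suppose a stage completes. A key with final credit $g$ contributes at most $\varphi(1+g/s)$ to the value $V'$ of the successor. There are four kinds of keys.

- Admitted keys contribute at most $N$.
- Keys active when the clock reached 0 contribute at most $W$.
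- The at most $2k$ keys that opened outside the pool contribute at most $2\le2h$.
- The remaining keys expired and gained credit at least $2\delta^3s$, so (4) applies to them.

Thus $V'\le e^{-1/\delta}V+N+W+2h$.

Suppose instead that a balanced merge opens a stage with values $V'$ and $h'$. There are at most $2h'$ unshared keys. For a shared key, $2a_1a_2\ge\delta^5s$. So its new $x_i$ exceeds the smaller of its two final values of $1+g/s$ by at least $\delta^5-\varepsilon\ge\delta^5/2$. If it joins the new pool, then on the side attaining that minimum it was admitted or was in the pool. By (4),
$$V'\le e^{-1/\delta}(V_A+V_B)+N_A+N_B+2h'.$$

First stages have $V=0$. Every stage has at most one successor, whose scale is larger by a factor at most $2\beta^{-2}$. Multiply the two recurrences by the new scale and sum. Since $2\beta^{-2}e^{-1/\delta}\le1/2$, (3) gives
$$\mathsf E\sum sV\le\mathrm{poly}\cdot(\mathsf EG+\mathsf EQ).$$
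Substituting into Lemma 6.3 and using $e^{-1/\delta}\,\mathrm{poly}\le\delta$, we obtain
$$\mathsf EG\le(1+O(\delta))L\,\mathsf EQ.$$

It remains to add the variances of the steps. Between deletions, the clock changes weights continuously and monotonically. Its quadratic variation is therefore the sum of the squared deleted weights, which Lemma 6.2 bounds.

Screening an entry has variance at most $u^2$ times its survival probability. So small merges contribute at most $2\delta^2\,\mathsf E\sum sN$. Balanced screening contributes at most $2hu^2$ per stage. Each boost and each exchange contributes at most $T^2$, and there is at most one exchange per completed stage. The lemma now follows from (3). □

### 6.3 Bounding $Q$

**LEMMA 6.5.** $\mathsf EQ\le(1+O(\delta))\sum_{i\in R}w_i^2+O(\delta)D\tau$.

PROOF. We set up two accounting tools, and then split the stages at the level $\tau_1=\delta^{-13}\tau$.

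**Payments.** For a key $i$, let
$$Z_i=(1+\delta)\sum_{p\ne q}a_pa_q+\sum_pg_p,$$
where $p,q$ range over its current entries, including unprocessed points, and pairs are ordered. Initially $Z_i\le(1+\delta)w_i^2$. Combining leaves $Z_i$ unchanged. A random step affects at most one entry of $i$, so it does not increase $Z_i$ in expectation. Each payment lowers $Z_i$ by $\Delta$. The expected total paid by the keys of $R$ is thus at most
$$(1+\delta)\sum_{i\in R}w_i^2.\tag{5}$$

**Shares and promotions.** View each entry as a sum of *shares*, one for each data point in it. Random steps multiply all shares of an entry by the same factor. The share $M$ of a point of weight $w$ is a martingale. If adapted coefficients $\lambda_n\ge0$ always sum to at most $B$, then
$$\mathsf E\sum_n\lambda_nM_n=\mathsf E\Big[M_{\rm final}\sum_n\lambda_n\Big]\le Bw.\tag{6}$$

An entry is *promoted* when it has just been admitted, or when it enters a balanced merge. Its weight is then $a\ge\delta^4t/2$, where $t$ is the level of the receiving stage. A promotion makes its key fresh in at most two stages. Their values of $\Delta$ sum to at most
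$$3\varepsilon s\le6\varepsilon\delta^{-4}at.\tag{7}$$

**Levels below $\tau_1$.** In any stage, $h$ is at most the number of keys of $R$ seen. By Lemma 6.1, each of these pays, is a token, or is fresh. The paying keys are covered by (5).

A token costs $\Delta\le2\varepsilon at/K$, where $a$ and $t$ are its weight and level just after the boost. Successive boosts of a share have levels growing by a factor at least $1+\varepsilon/2$. By (6), tokens cost $O(D\tau_1/K)$ in total.

Successive promotions of a share have levels growing by a factor at least $\sqrt{1+\beta^2}$. By (6) and (7), fresh keys cost $O(\varepsilon\delta^{-4}\beta^{-2}D\tau_1)$. Both totals are $O(\delta)D\tau$.

Now consider a stage of level at least $\tau_1$ with $h\ge1$. It sees $\ell\ge d+h\ge2$ light keys.

**High levels with $\ell\ge3$.** Count the ordered triples of distinct light keys seen in the stage whose first key is in $R$. There are at least $h(\ell-1)(\ell-2)\ge hd^2/2$ of them.

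Fix a band of levels $[z,(1+\varepsilon/2)z)$, and condition on the run capped at $z$. A stage in this band has no predecessor of level at least $z$. It therefore corresponds to a summary at the moment when the capped run freezes it. Its potential batches come from summaries of level below $z$, before the first frozen sibling on its path. So they are determined by the capped run, and different stages in the band use disjoint entries.

For one such stage, let $m_i$ be the weight of key $i$ in the frozen summary and these batches. A key in the frozen summary has $m_i\ge\delta^4z/2$. Any other key needs a passing coin to be seen, which has probability at most $m_i/u$, independently across keys. Hence distinct keys $e,f,f'$ are all seen with probability at most $8m_em_fm_{f'}/(\delta^4z)^3$.

Summed over the stages of the band, the products $m_em_fm_{f'}$ are at most the final value of $X_eX_fX_{f'}$ in the capped run. This has expectation at most $w_ew_fw_{f'}$, and these products sum over our triples to at most $D(d\tau)^2$.

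Since $\Delta\le2\varepsilon z^2$, the band contributes $O(\varepsilon\delta^{-12}D\tau^2/z)$ to $\mathsf EQ$. Summing over $z=\tau_1(1+\varepsilon/2)^n$, $n\ge0$, gives $O(\delta^{-12}D\tau^2/\tau_1)=O(\delta)D\tau$.

**High levels with $\ell=2$.** Here $d=h=1$ and $w(\Lambda)=\tau$. The stage costs $\Delta$ and sees two light keys, $e\in R$ and $f$. If $e$ pays, (5) covers the cost. Otherwise one of three cases holds.

*Case 1: $e$ or $f$ is fresh.* Its promotion had level at least $\tau_1/2$. The scale at the promotion was at most $2\beta^{-2}s_v$, where $v$ is the other input of that merge. By (7), the cost is $O(\varepsilon\delta^{-10}as_v/\tau_1)$.

Screening is unbiased, and before the merge a share is independent of $s_v$. The siblings $v$ along the path from a data point to the root have disjoint subtrees, so (1) gives $\sum_v\mathsf Es_v\le2\,\mathsf EQ/\varepsilon$. Summing over the points of light keys, this case costs $O(\delta^{-10}\tau/\tau_1)\,\mathsf EQ=O(\delta)\,\mathsf EQ$.

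*Case 2: $e$ is a token and $f$ pays.* The product $X_eZ_f$ is a nonnegative supermartingale, because a random step affects at most one entry of each key. It starts at no more than $2w_ew_f^2$. The payment lowers it by $X_e\Delta\ge\delta\tau_1\Delta$. Summing over $e$ and $f$, this case costs at most $2D\tau^2/(\delta\tau_1)=O(\delta)D\tau$.

*Case 3: both are tokens.* Let $\nu$ be the number of tokens, and let $s_0,\Delta_0,W_0$ refer to the preceding stage.

If $\nu\le\delta^{-28}$, the exchange lowers the supermartingale $X_eX_f$ in expectation by at least
$$\eta^2K^2s_0/\nu^2\ \ge\ \delta^{22}s_0\ \ge\ \Delta/(2\delta^2).$$
These stages therefore cost at most $2\delta^2\sum_{e\in R,\,f\in\Lambda}w_ew_f=2\delta^2D\tau$.

If $\nu>\delta^{-28}$, then $W_0\ge\nu$ gives $\Delta\le2\delta^{28}\Delta_0W_0$. By Lemma 6.3, these stages cost at most $4\delta\,\mathsf EQ$.

Adding all the contributions,
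$$\mathsf EQ\le(1+\delta)\sum_{i\in R}w_i^2+O(\delta)D\tau+O(\delta)\,\mathsf EQ.$$
Since $\mathsf EQ$ is finite under the cap, the lemma follows. □

PROOF OF THEOREM 5.1. With at most $k$ keys, all merges are exact. Otherwise, Lemmas 3.1, 6.4 and 6.5 give the stated variance bound for every capped run.

For a large cap $z$, the argument for (1) shows that freezing requires $Q\ge\varepsilon z^2/2$. By Lemma 6.5, this has probability tending to 0 as $z\to\infty$. So the uncapped scheme terminates almost surely, and by Lemma 6.1 it outputs exactly $k$ keys.

By monotone convergence, the expected conditional variances of all its steps sum to at most the same bound. The martingales $X_i$ are thus bounded in $L^2$. This gives the variance bound and, by optional stopping, unbiasedness at every node. Finally, Fatou's lemma gives $\mathsf E[X_iX_j]\le w_iw_j$ at the root for $i\ne j$. □

## 7. CONCLUSION

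For stepwise unbiased summaries of inputs fixed in advance, the optimal worst-case loss from not aggregating is $(1+o(1))\ln k$. To first order, arbitrary trees cost no more than streams.

Our parameters are chosen for the proof, and we make no claim about performance at practical values of $k$. We have not determined the second-order term or the exact ratio of SA[VarOpt]. We also do not know whether a total-preserving scheme can attain the same leading constant.

## 8. REFERENCES

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Trans. Database Syst.*, 38(4), 2013.

[2] N. Bansal, N. Buchbinder, and J. Naor. A primal-dual randomized algorithm for weighted paging. *J. ACM*, 59(4), 2012.

[3] L. Barnes et al. Efficient unbiased sparsification. arXiv:2402.14925, 2024.

[4] M. T. Chao. A general purpose unequal probability sampling plan. *Biometrika*, 69(3):653–656, 1982.

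[5] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Composable, scalable, and accurate weight summarization of unaggregated data sets. In *Proc. VLDB*, 2009.

[6] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Stream sampling for variance-optimal estimation of subset sums. In *Proc. SODA*, 2009.

[7] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Algorithms and estimators for summarization of unaggregated data streams. *J. Comput. Syst. Sci.*, 80(7):1214–1244, 2014.

[8] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 54(6), 2007.

[9] N. Duffield, Y. Xu, L. Xia, N. Ahmed, and M. Yu. Stream aggregation through order sampling. arXiv:1703.02693, 2017.

[10] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *Proc. SIGCOMM*, 2002.

[11] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young. Competitive paging algorithms. *J. Algorithms*, 12(4):685–699, 1991.

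[12] P. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *Proc. SIGMOD*, 1998.

[13] J. Misra and D. Gries. Finding repeated elements. *Sci. Comput. Program.*, 2(2):143–152, 1982.

[14] D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. In *Proc. SIGMOD*, 2018. arXiv:1709.04048.
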